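# OPTIMAL RATES OF UNIFORM NORMAL APPROXIMATION FOR ESTIMATES OF LOCATION M-FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## Abstract

Location M-estimates with a generalized S-scale are known to be uniformly asymptotically normal over contamination neighborhoods. We determine how small the uniform error of the normal approximation can be made if any estimate of the same functional may be used and the variance may grow by a fixed, arbitrarily small percentage. The neighborhood has any size below the breakdown point, and its center has an even, unimodal, positive density. For the scores recommended by Berrendero and Zamar, the smallest error has exact order $n^{-1}(\log n)^{-3/2}$. Among smooth monotone scores that are constant outside an interval, as their theory requires, the attainable errors obey a series test: for instance, $\exp(-n/\log^\alpha n)$ can be reached if and only if $\alpha>2$. Suitable analytic scores give an exponentially small error, and faster than exponential decay is impossible. The upper bounds are attained by equivariant estimates with 50% breakdown point, which depend on the order of the observations.

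**Key words:** M-estimates, GS-estimates, normal approximation, exact simulation, quasi-analyticity.

**MSC:** 62F35, 62E17.

## 1 Introduction

Robust estimates are meant for data whose distribution is only known to lie near a model. A normal approximation to the law of such an estimate should therefore be judged by its largest error over a neighborhood of the model.

Hampel (1971) and Davies (1998) obtained uniform results on neighborhoods of unspecified size. Salibian-Barrera and Zamar (2004) gave explicit contamination neighborhoods for location M-estimates with an S-scale, and Omelka and Salibián-Barrera (2010) treated regression. Berrendero and Zamar (2006), hereafter BZ, used the generalized S-scale (GS-scale) of Croux, Rousseeuw and Hössjer (1994) and covered 25% contamination at 50% breakdown point. These papers show that the uniform error tends to zero. Berry–Esseen theorems for M-estimates give the order $n^{-1/2}$ (Bentkus, Bloznelis and Götze, 1997; Pinelis, 2017). Edgeworth and bootstrap corrections reach higher polynomial orders under smoothness and Cramér conditions, by changing the approximating law or the pivot (Hall, 1992).

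We ask how far the conclusion of BZ can be strengthened by changing the estimate while keeping its target. The variance may exceed that of the M-estimate by a fixed factor $1+\eta$. The answers are the same for every $\eta>0$:

* For the piecewise polynomial scores recommended by BZ, the best uniform error has exact order $n^{-1}(\log n)^{-3/2}$ (Theorem 3).
* Let $\gamma_n\ge n^{-1/4}$ be nonincreasing. Some monotone scores satisfying the assumptions of BZ allow the error $O(e^{-n\gamma_n^2})$ if and only if $\sum\gamma_n/n<\infty$ (Theorem 4).
* An arctangent location score with a rational scale score allows the error $e^{-cn}$, which is optimal up to the constant $c$ (Theorem 5).

The obstruction in the first two results is the assumption that the location score is constant outside an interval. As the scale grows, an outlier can leave the flat part of the score. The functional is then constant on one half of a segment of distributions and not on the other, whereas the expectation of any bounded statistic is a polynomial along that segment.

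The upper bounds use ideas from exact simulation. The closest work is that of Nacu and Peres (2005), who showed that an $f(p)$-coin can be simulated from $p$-coins with exponentially decaying cost essentially when $f$ is analytic. Holtz, Nazarov and Peres (2011) treated finite smoothness. Our Lemma 2 is a Hilbert space relative of these constructions. It uses the reverse martingale viewpoint of Łatuszyński et al. (2011) and randomized telescoping as in Rhee and Glynn (2015). Lou, Bresler and Pananjady (2024) use rejection sampling to turn certain parametric location models into approximately Gaussian ones. In our problem the model is infinite-dimensional, the functional is nonlinear, and almost no information may be lost. The effective sample size $n\log n$ behind Theorem 3 is familiar from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Jiao et al., 2015).

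Section 2 sets up the problem. Section 3 gives a general result for analytic functionals, and Section 4 applies it to M-functionals with a GS-scale. The optimal rates are stated in Section 5 and discussed in Section 6. All proofs are in the appendix.

## 2 Definitions and preliminaries

We observe an i.i.d. sample $X_1,\dots,X_n$ from a member $F$ of
$$\mathcal F=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ any distribution}\}.$$
Throughout, $F_0$ has an even, unimodal and strictly positive density, $b\in(0,1)$ is fixed, and
$$0<\epsilon<\epsilon^*=\min\{\sqrt{1-b},\,1-\sqrt{1-b}\}.$$
Here $\epsilon^*$ is the breakdown point of the GS-scale, and it equals $1/2$ when $b=3/4$. The functionals $\sigma=\sigma(F)$ and $\mu=\mu(F)$ solve
$$\mathrm E_{F\times F}\,\chi\Big(\frac{X-Y}{\sigma}\Big)=b,\qquad \mathrm E_F\,\psi\Big(\frac{X-\mu}{\sigma}\Big)=0. \tag{1}$$
Rescaling the arguments of both scores by a common factor makes $\sigma$ Fisher-consistent without changing $\mu$. We consider two conditions on the scores.

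**A1.** *The function $\psi$ is odd and nondecreasing, with $\psi(\infty)=1$. The function $\chi$ is even and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $\chi(\infty)=1$. The functions*
$$\psi^\circ(w)=\psi(\tan w)-2w/\pi,\qquad \chi^\circ(w)=\chi(\tan w),\qquad |w|<\pi/2,$$
*extend to $\pi$-periodic, twice continuously differentiable functions.*

**A2.** *Both $\psi(x)$ and $\chi(x)$ equal $1$ for large $x$. We write $r$ for the least $x$ with $\psi(x)=1$.*

Together, **A1** and **A2** are the assumptions of BZ, with $\psi$ monotone.

Put $Z=(X-\mu)/\sigma$ and $D=(X-Y)/\sigma$, and let $a_1=\mathrm E\psi'(Z)$, $a_2=\mathrm E[Z\psi'(Z)]$ and $a_3=\mathrm E[D\chi'(D)]$. Implicit differentiation of (1) gives the influence function
$$g_F(x)=\frac{\sigma}{a_1}\Big[\psi\Big(\frac{x-\mu}{\sigma}\Big)-\frac{2a_2}{a_3}\Big\{\mathrm E_F\chi\Big(\frac{x-Y}{\sigma}\Big)-b\Big\}\Big]. \tag{2}$$
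The asymptotic variance of the M-estimate is $v(F)=\mathrm E_Fg_F^2(X)$.

For $\eta>0$, the best uniform error of a normal approximation is
$$\Delta_n(\eta)=\inf_{T_n}\ \sup_{F\in\mathcal F}\ \inf_{0<V\le(1+\eta)v(F)}\ \sup_x\Big|\mathrm P_F\Big\{\frac{\sqrt n\,(T_n-\mu(F))}{\sqrt V}\le x\Big\}-\Phi(x)\Big|. \tag{3}$$
The first infimum runs over all estimates, randomized or not. The variance $V$ may depend on both $n$ and $F$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $F_0$, $\epsilon$, $b$, $\eta$, the scores and any given rate sequence, but not on $n$ or $F$.

## 3 Uniform normal approximation for analytic functionals

Our general result says that a functional which is analytic on balls of radius $\rho$ has a nearly efficient estimate whose law is normal up to $Ce^{-cn\rho^2}$. The constants do not depend on $\rho$, which will allow us to treat nonanalytic scores by approximation.

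Let $\mathcal H$ be the separable Hilbert space of locally absolutely continuous functions $f$ that have finite limits $f_\pm$ at $\pm\infty$ and finite norm
$$\|f\|^2=8\Big[|f_-|^2+|f_+|^2+\int_{-\infty}^0|f-f_-|^2+\int_0^\infty|f-f_+|^2+\int|f'|^2\Big].$$
It contains the Sobolev space $H^1(\mathbb R)$. Moreover,
$$\sup|f|\le\|f\|/2,\qquad \|fg\|\le C\|f\|\,\|g\|,\qquad \|e^{ig}-1\|\le\|g\|\ \text{ for real }g. \tag{4}$$

Let $\mathcal Y$ be the affine space of complex continuous linear functionals $y$ on $\mathcal H$ with $y(1)=1$, with distances measured in the dual norm. A distribution $F$ is the point of $\mathcal Y$ given by $F(f)=\int f\,dF$. Any two distributions are at distance at most 1.

Let $\theta$ and $v$ be real functions on a family $\mathcal G$ of distributions, and let $0<\rho\le1\le M$. We assume the following for every $G\in\mathcal G$.

**A3.** *There are holomorphic functions $\theta_G,v_G$ on $\{y\in\mathcal Y:\|y-G\|<\rho\}$, real at real points, that agree with $\theta,v$ at the members of $\mathcal G$ in this ball.*

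**A4.** *On this ball, $|\theta_G(y)-\theta(G)|\le M\|y-G\|$ and $|v_G(y)|\le M$.*

**A5.** *If $g\in\mathcal H$ represents the derivative of $\theta_G$ at $G$ and $G(g)=0$, then $v(G)=G(g^2)\ge1/M$.*

**Theorem 1.** *Assume **A3**–**A5** and let $\eta>0$. For every $n$ there are a randomized estimate $T_n$ and a number $\lambda_n\in[1,1+\eta]$ such that, for all $F\in\mathcal G$, the total variation distance between the law of $T_n$ and $N(\theta(F),\lambda_nv(F)/n)$ is at most $Ce^{-cn\rho^2}$. The constants depend only on $\eta$ and $M$.*

The estimate is an average of exactly normal variables. Each is obtained by rejection sampling from a random number of observations, of order $\rho^{-2}$. An error occurs only if a pilot estimate is poor or the sample is exhausted.

## 4 Uniform normal approximation for location M-functionals

Let $e_N$ be the sum of the errors of best uniform approximation of $\psi^\circ$ and $\chi^\circ$ by trigonometric polynomials in $2w$ of degree at most $N$. The next result converts bounds on $e_N$ into bounds on $\Delta_n(\eta)$.

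**Theorem 2.** *Assume **A1** and let $\eta>0$. Suppose that $e_N=O(e^{-N\tau_N})$, where $\tau_N$ is positive and nonincreasing, and $N\tau_N\ge\beta\log N$ for some $\beta>2$ and all large $N$. Then there are $c,C>0$ such that*
$$\Delta_n(\eta)\le C\sqrt n\,e^{-N\tau_N}\qquad\text{whenever }1\le N\le cn\tau_N. \tag{5}$$
*The bound is attained by a nonrandomized, translation and scale equivariant estimate with breakdown point $1/2$.*

*There are also randomized statistics $T_n,\hat V_n$ such that, for all $F\in\mathcal F$, the right side of (5) bounds both $\mathrm P_F\{\hat V_n>(1+\eta)v(F)\}$ and the Kolmogorov distance between the law of $\sqrt n(T_n-\mu(F))/\hat V_n^{1/2}$ and $\Phi$.*

The last statement gives confidence intervals for $\mu(F)$ whose coverage error is uniformly of the order (5).

## 5 Optimal rates for location M-functionals

We now state the main results. A function has *smoothness $\beta$* if it has $\lceil\beta\rceil-1$ derivatives and the last one is Hölder continuous of order $\beta+1-\lceil\beta\rceil$.

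**Theorem 3.** *Assume **A1** and **A2**. Suppose that $\psi$ and $\chi$ have smoothness $\beta>2$ and that $1-\psi(r-u)\ge cu^\beta$ for small $u>0$. Then, for every $\eta>0$ and all large $n$,*
$$c\sqrt n\,(n\log n)^{-\beta/2}\le\Delta_n(\eta)\le C\sqrt n\,(n\log n)^{-\beta/2}.$$

BZ recommend Tukey's score $\chi(x)=1-(1-x^2/k^2)_+^3$ together with the location score of Fraiman, Yohai and Zamar (2001). Up to a constant factor, the latter equals $x/r$ on $[0,0.8r]$, $p(x/r)$ on $[0.8r,r]$ and $p(1)$ beyond $r$, where
$$p(x)=38.4-175x+300x^2-225x^3+62.5x^4.$$
Both scores have Lipschitz second derivatives. Also $p'(1)=p''(1)=0$ and $p'''(1)=150$. Theorem 3 therefore applies with $\beta=3$, and for all tuning constants
$$\Delta_n(\eta)\asymp n^{-1}(\log n)^{-3/2}.$$

Smoother scores give faster rates. The next theorem locates the limit of this improvement under **A2**.

**Theorem 4.** *Let $\eta>0$, and let $\gamma_n$ be positive and nonincreasing, with $\gamma_n\ge n^{-1/4}$ for large $n$. There exist scores satisfying **A1** and **A2** for which $\Delta_n(\eta)=O(e^{-n\gamma_n^2})$ if and only if*
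$$\sum_n\gamma_n/n<\infty.$$
*In that case the scores can be chosen arbitrarily close, in the supremum norm, to any given pair satisfying **A1** and **A2**.*

In particular, the error $\exp(-n/\log^\alpha n)$ is attainable under the assumptions of BZ exactly when $\alpha>2$. An exponential rate requires dropping **A2**.

**Theorem 5.** *Assume **A1** and let $\eta>0$. Then $\Delta_n(\eta)\ge e^{-Cn}$. If $\psi^\circ$ and $\chi^\circ$ are real-analytic on $\mathbb R$, then also $\Delta_n(\eta)\le e^{-cn}$ for large $n$.*

The analyticity condition holds for $\psi(x)=(2/\pi)\arctan(x/k_1)$ and $\chi(x)=x^2/(k_2^2+x^2)$, for any $k_1,k_2>0$.

## 6 Conclusions

If any fixed loss of efficiency is accepted, the attainable accuracy of a uniform normal approximation is governed by the smoothness of the scores. For the scores of BZ it is much better than $n^{-1/2}$, but no estimate improves on the order $n^{-1}(\log n)^{-3/2}$, however large the fixed loss. Scores that are constant outside an interval never give exponential accuracy, while simple analytic scores do.

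Our estimates are existence constructions and are not proposed for routine use. Their tuning depends on $F_0$, $\epsilon$ and $\eta$, and the nonrandomized versions use the order of the observations as a source of randomness. As in BZ, the center is $\mu(F)$, so the bias due to contamination is unchanged. We have not studied how the constants depend on $\eta$.

## Appendix: proofs

We use two standard facts.

First, take $\ell$ vectors of norm at most 1 in a Hilbert space, either i.i.d. or drawn without replacement from a finite population. The deviation $\xi$ of their average from its expectation satisfies
$$\mathrm E\|\xi\|^2\le1/\ell,\qquad \mathrm P\{\|\xi\|\ge\ell^{-1/2}+x\}\le e^{-\ell x^2/2}\quad(x\ge0). \tag{6}$$
In the i.i.d. case the tail bound comes from the exponential moment bound of McDiarmid (1989). Sampling without replacement does not increase expectations of convex functions of the average (Hoeffding, 1963, Theorem 4, whose proof applies to vectors).

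Second, let $f$ be holomorphic near a closed half-disc with center 0 and radius $L$. If $|f|\le A$ on the diameter and $|f|\le AB$ on the arc, with $B\ge1$, then
$$|f(z)|\le AB^{2|z|/L}. \tag{7}$$
This is the two-constants theorem (Ransford, 1995), since the arc has harmonic measure at most $(4/\pi)\arctan(|z|/L)$.

**Lemma 1.** *Under **A1**, equations (1) have a unique solution for every $F\in\mathcal F$. Uniformly on $\mathcal F$, the quantities $\mu$ and $a_2$ are bounded, and $\sigma,a_1,a_3,v$ are bounded and bounded away from zero. On compact sets of $(u,s)\in\mathbb R\times(0,\infty)$, the derivatives $\partial_s\mathrm E\chi((X-Y)/s)$ and $\partial_u\mathrm E\psi((X-u)/s)$ lie in $[-C,-c]$.*

**Proof of Lemma 1:** Put $K=1-\chi$. By **A1**, the functions $K$, $\chi'$ and $\psi'$ are $O((1+|x|)^{-2})$. The integrands in the two derivatives are bounded and have constant sign. Keeping only the $F_0$-part of $F$ proves the last assertion, and hence uniqueness.

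Uniformly in $F$, the expectation $\mathrm EK((X-Y)/s)$ is at most $\epsilon^2+o(1)$ as $s\to0$ and at least $(1-\epsilon)^2-o(1)$ as $s\to\infty$. Since $\epsilon^2<1-b<(1-\epsilon)^2$, the scale exists and lies in a fixed compact subset of $(0,\infty)$. Since $\epsilon<1/2$, the location exists and is bounded. The bounds on $a_1,a_2,a_3$ and the upper bound on $v$ follow.

Finally, $\int\mathrm E_FK((x-Y)/\sigma)\,dx\le C$. So (2) gives
$$\int_L^{2L}[g_F(x)-g_F(-x)]\,dx\ge cL-C\ge1$$
for a large fixed $L$. The density of $F_0$ is bounded below on $[-2L,2L]$, so $v(F)\ge c$ by the Cauchy–Schwarz inequality. □

In the next two lemmas, a *procedure* reads i.i.d. observations from $F$ one at a time and may use auxiliary randomness. It knows a distribution $G$ and an integer $m$, but not $F$. We write $S$ for the number of observations it reads, and put
$$R=10/\sqrt m,\qquad \mathcal B=\{y\in\mathcal Y:\|y-G\|<60R\}.$$

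**Lemma 2.** *There are procedures that do the following whenever $\|F-G\|\le R$, each with $\mathrm Ee^{c_0S/m}\le2$ for an absolute constant $c_0>0$.*

*(a) Return a real functional $\Lambda$ with $\Lambda(1)=0$, $\|\Lambda\|\le5R$ and $\mathrm E\Lambda=F-G$.*

*(b) Toss a coin with success probability $f(F)$. Here $f$ is any given holomorphic function on $\mathcal B$, real at real points, with $|f-f_*|\le\min(f_*,1-f_*)/2$ for some constant $f_*\in(0,1)$.*

**Proof of Lemma 2:** (a) Let $Z_j$ be the empirical distribution of the first $2^jm$ observations, minus $G$. Let $\mathrm E^{(j)}$ denote averaging over all permutations of these observations. This is conditional expectation given their unordered values, and it does not involve $F$. By (6), $Z_i$ is at distance $R$ or more from its mean with probability at most $\exp(-2^{i+2})$. The same holds under $\mathrm E^{(j)}$ for $j>i$, in which case the mean is $Z_j$.

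Let $\Pi$ be the metric projection onto the ball of radius $4R$ about 0, and put
$$D_j=\Pi Z_j-\mathrm E^{(j)}\Pi Z_{j-1},\qquad d_j=(2^{j-1}m)^{-1/2}.$$
Since $\Pi$ is 1-Lipschitz, (6) gives $\|D_j\|\le d_j$.

If $\|Z_j\|\le3R$, then $D_j=\mathrm E^{(j)}(Z_{j-1}-\Pi Z_{j-1})$. The integrand has norm at most $\|Z_{j-1}-Z_j\|$, and it vanishes unless this distance is at least $R$. In this case the Cauchy–Schwarz inequality gives $\|D_j\|\le d_j\exp(-2^j)$.

The procedure starts at level 0. At level $i$ it has read $2^im$ observations, and it continues to level $i+1$ with probability
$$\pi_i=\begin{cases}1,&\|Z_i\|>2R,\\ \exp(-2^i),&\text{otherwise.}\end{cases}$$
Let $J$ be the last level reached, put $q_j=\mathrm E^{(j)}\prod_{i<j}\pi_i$, and return
$$\Lambda=\Pi Z_0+\sum_{j=1}^JD_j/q_j.$$

We always have $q_j\ge\exp(-2^j)$. If $\|Z_j\|>3R$, then $q_j\ge1-\sum_i\exp(-2^{i+2})\ge1/2$. Hence $\|D_j\|/q_j\le2d_j$ in both cases, and $\|\Lambda\|\le4R+7/\sqrt m\le5R$.

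By the definition of $q_j$, we have $\mathrm E[1\{J\ge j\}D_j/q_j]=\mathrm ED_j$. The expectations telescope to $\mathrm E\Lambda=\lim_j\mathrm E\Pi Z_j=F-G$. Finally, $\mathrm P\{S>2^im\}\le\mathrm E\pi_i\le2\exp(-2^i)$.

(b) Expand $f(y)-f_*=\sum_{j\ge0}A_j(y-G,\dots,y-G)$, with $A_j$ symmetric and $j$-linear. Cauchy's estimate and polarization give $\|A_j\|\le(e/(60R))^j\sup|f-f_*|$.

Draw $J$ with $\mathrm P\{J=j\}=2^{-j-1}$, run (a) independently $J$ times, and put
$$U=f_*+2^{J+1}A_J(\Lambda_1,\dots,\Lambda_J).$$
Since $5e/60<1/4$, we have $U\in[0,1]$ and $\mathrm EU=f(F)$. Declare success with probability $U$. The cost is a geometric sum of costs from (a), so it satisfies the stated bound after $c_0$ is decreased. □

**Lemma 3.** *Assume **A3**–**A5** and let $0<\eta\le1$. There are $m_0,c>0$, depending only on $\eta$ and $M$, with the following property. For $m\ge m_0/\rho^2$ and $G\in\mathcal G$, there is a procedure that, for every $F\in\mathcal G$ with $\|F-G\|\le R$, returns*
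$$W\sim N\big(\sqrt m\,[\theta(F)-\theta(G)],\ (1+\eta)v(F)\big)$$
*and has $\mathrm ES\le(1+\eta)m$ and $\mathrm Ee^{cS/m}\le2$. The same holds with $v(G)$ in place of $v(F)$.*

**Proof of Lemma 3:** Limits are taken as $m\rho^2\to\infty$ and are uniform in $G$ and in $y\in\mathcal B$. Let $g$ be as in **A5**, so that $\|g\|\le CM$. Put $v_0=v(G)$ and $V_0=(1+\eta)v_0$.

Let $q_y(x)$ be the normal density formula with the complex mean $\sqrt m[\theta_G(y)-\theta(G)]$ and variance $(1+\eta)v_G(y)$. For the last assertion of the lemma, use the variance $V_0$ instead. By **A4** and Cauchy's estimates, the mean is bounded and equals $\sqrt m\,y(g)+o(1)$, and the variance is $V_0+o(1)$.

Let $Z$ be an independent standard normal variable. Then $W_0=m^{-1/2}\sum_{i\le m}g(X_i)+\sqrt{\eta v_0}\,Z$ has density $p_F$, where
$$p_y(x)=\frac1{2\pi}\int e^{-i\omega x-\eta v_0\omega^2/2}\,\big[y(e^{i\omega g/\sqrt m})\big]^m\,d\omega.$$
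By (4), $|y(e^{i\omega g/\sqrt m})|\le1+C|\omega|/m$, so $p_y(x)$ is holomorphic on $\mathcal B$. It is real at real points. For bounded $\omega$,
$$y(e^{i\omega g/\sqrt m})=1+\frac{i\omega\sqrt m\,y(g)-\omega^2v_0/2+o(1)}m.$$
Dominated convergence gives $\sup_x|p_y(x)-q_y(x)|\to0$. Hence
$$q_y(x)/p_y(x)\to1\quad\text{uniformly for bounded }x. \tag{8}$$

Let $\varphi$ be the $N(0,2V_0)$ density and let $j(x)=\lceil x^2/(4V_0)\rceil$. For a small $\delta>0$ and a large $L$, define
$$f_x(y)=\begin{cases}\dfrac{(1-\delta)q_y(x)/p_y(x)-(1-2\delta)}{2\delta},&|x|\le L,\\[3mm]\Big[\dfrac{(1-\delta)^2q_y(x)}{\delta\varphi(x)}\Big]^{1/j(x)},&|x|>L.\end{cases}$$
The root is defined by the holomorphic logarithm that is real at real points. This logarithm equals
$$-\frac{x^2}{4V_0}(1+o(1))+O(1+|x|)+\log(1/\delta).$$
Given $\delta$, choose first $L$ and then $m_0$ large. Lemma 2(b) then applies to every $f_x$: with $f_*=1/e$ when $|x|>L$, and with $f_*=1/2$ when $|x|\le L$, by (8).

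One round of the procedure uses fresh observations and takes one of two branches.

* With probability $1-\delta$, draw $x=W_0$ and reject it if $|x|>L$. Otherwise accept it outright with probability $1-2\delta$, and in the remaining case accept it if an $f_x(F)$-coin succeeds.
* With probability $\delta$, draw $x$ from $\varphi$ and reject it if $|x|\le L$. Otherwise accept it if $j(x)$ independent $f_x(F)$-coins all succeed.

On both ranges of $x$, the accepted value has subdensity $(1-\delta)^2q_F(x)$. Repeating rounds until acceptance therefore returns a variable with density $q_F$.

The cost $S_1$ of a round has mean at most $(1+C\delta)m$, with $C$ absolute, because $\int j\varphi\le3/2$. Wald's identity gives $\mathrm ES\le(1+C\delta)(1-\delta)^{-2}m$, which is at most $(1+\eta)m$ for small $\delta$.

Since $j(x)$ has an exponential tail under $\varphi$, we have $\mathrm Ee^{cS_1/m}\to1$ uniformly as $c\to0$. For small $c$, it follows that
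$$\mathrm Ee^{cS/m}=\frac{\mathrm E[e^{cS_1/m};\text{ accept}]}{1-\mathrm E[e^{cS_1/m};\text{ reject}]}\le2.\qquad\square$$

**Proof of Theorem 1:** It suffices to take $\eta\le1/10$ and obtain $\lambda_n\le1+10\eta$. Put $m=\lceil m_0/\rho^2\rceil$. We may assume that $n/m$ is large, since otherwise the bound is trivial.

Let $\hat F$ be the empirical distribution of the first $\lceil\eta n\rceil$ observations. Let $G$ be the first member of a fixed countable dense subset of $\mathcal G$ with $\|G-\hat F\|<R/2$. By (6), outside an event of probability $Ce^{-cn/m}$, such a $G$ exists and $\|F-G\|\le R$.

Run Lemma 3 on the remaining observations $J=\lfloor(1-3\eta)n/m\rfloor$ times, and put
$$T_n=\theta(G)+\frac{W_1+\dots+W_J}{J\sqrt m}.$$
Put $T_n=0$ if $G$ does not exist or the observations run out.

Given a successful pilot and unlimited observations, $T_n$ would have exactly the law $N(\theta(F),\lambda_nv(F)/n)$, where $\lambda_n=(1+\eta)n/(Jm)\in[1,1+10\eta]$. The total cost is a sum of $J$ independent variables with $\mathrm Ee^{cS/m}\le2$, and its mean is at most $(1-2\eta)n$. By Bernstein's inequality it exceeds $(1-\eta)n-1$ with probability at most $e^{-cn/m}$. □

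**Proof of Theorem 2:** Constants below do not depend on $N$. We may assume that $N$ and $n$ are large, and it suffices to obtain the variance factor $1+C\eta$ for small $\eta$.

*Step 1: analytic scores.* Let $P_N$ and $Q_N$ be the best approximants of $\psi^\circ$ and $\chi^\circ$. They are odd and even, respectively. A trigonometric polynomial $P$ in $2w$ of degree $N$ satisfies Bernstein's inequalities
$$|P^{(i)}(w)|\le(2N)^ie^{2N|\operatorname{Im}w|}\sup_{\mathbb R}|P|.$$

Telescope $P_N$ along the degrees $N_j=\lceil N/2^j\rceil$, down to degree 1. On the strip $|\operatorname{Im}w|\le\delta\tau_N$, the difference $P_{N_{j-1}}-P_{N_j}$ and its first two derivatives are bounded by
$$CN_j^2\exp\{-(1-4\delta)N_j\tau_{N_j}\}\le CN_j^{2-(1-4\delta)\beta}.$$
Choose $\delta$ so that the last exponent is negative. Then $P_N$ and its first two derivatives are bounded by $C$ on the strip. The same holds for $Q_N$.

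Define
$$\psi_N(z)=\tfrac2\pi\arctan z+P_N(\arctan z),\qquad K_N(z)=Q_N(\pi/2)-Q_N(\arctan z),$$
and $\chi_N=1-K_N$. For small $c$, the arctangent maps $\Omega=\{|\operatorname{Im}z|<c\tau_N(1+|\operatorname{Re}z|)\}$ into the strip. Since $Q_N'(\pm\pi/2)=0$, we have on $\Omega$
$$|\psi_N|\le C,\qquad |\psi_N'|+|\psi_N''|+|K_N|+|K_N'|+|K_N''|\le C(1+|z|)^{-2}. \tag{9}$$
On the real line, $|\psi_N-\psi|+|\chi_N-\chi|\le2e_N$. Interpolating between this bound and the bound on second derivatives in $w$ gives
$$(1+x^2)\big(|\psi_N'-\psi'|+|\chi_N'-\chi'|\big)\le C\sqrt{e_N}.$$

*Step 2: the approximating functional.* Every $F\in\mathcal F$ gives mass more than $1/2+c$ to a fixed interval, and mass less than $1/2-c$ to every sufficiently short interval. By the Dvoretzky–Kiefer–Wolfowitz inequality, the median and the median absolute deviation (MAD) of $\ell$ observations lie in a fixed compact set $\mathcal C\subset\mathbb R\times(0,\infty)$, except with probability $Ce^{-c\ell}$.

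Let $\mathcal G$ consist of the laws of $(X-u)/s$, where $X\sim F\in\mathcal F$ and $(u,s)\in\mathcal C\cup\{(0,1)\}$. Lemma 1 holds on $\mathcal G$ by equivariance.

Fix a compact rectangle that contains all $(\mu(F),\sigma(F))$, $F\in\mathcal G$, with a margin. By Lemma 1 and Step 1, equations (1) with the scores $\psi_N,\chi_N$ have a unique solution $(\mu_N,\sigma_N)$ in this rectangle. Let $v_N$ be the corresponding variance, computed from (2). Uniformly on $\mathcal G$,
$$|\mu_N-\mu|+|\sigma_N-\sigma|\le Ce_N,\qquad v_N\to v. \tag{10}$$
By uniqueness and (10), these functionals are equivariant within $\mathcal G$.

*Step 3: holomorphic extension.* Fix $G\in\mathcal G$ and put $(u_0,s_0)=(\mu_N(G),\sigma_N(G))$. Let $u,s$ range over complex discs of radius $c_1\tau_N$ about $u_0,s_0$. For small $c_1$, the points $(x-u)/s$ and $x/s$ lie in $\Omega$ for all real $x$.

By (9), the function $\psi_{u,s}=\psi_N((\cdot-u)/s)$ is bounded in $\mathcal H$. Also by (9), $K_N(\cdot/s)$ and its second derivative are integrable, so its Fourier transform is $O((1+\omega^2)^{-1})$. Convolution with it maps $H^{-1}$ boundedly into $H^1$. Thus
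$$(\mathcal K_sy)(x)=y\big(K_N((x-\cdot)/s)\big)$$
defines uniformly bounded operators from the dual of $\mathcal H$ to $\mathcal H$. Both families are holomorphic, being bounded and pointwise holomorphic. The estimating equations become
$$\Psi_1(y,s):=y(\mathcal K_sy)-(1-b)=0,\qquad \Psi_2(y,u,s):=y(\psi_{u,s})=0.$$

For $\|y-G\|\le1$, replacing $G$ by $y$ changes each $\Psi_i$ by at most $C\|y-G\|$. At $y=G$, the first and second derivatives in $(u,s)$ are bounded, by (9). For small $c_1$, Lemma 1 and Step 1 therefore give
$$|\Psi_1(G,s)|\ge c|s-s_0|,\qquad |\Psi_2(G,u,s_0)|\ge c|u-u_0|.$$

Put $\rho=c_2\tau_N$, with $c_2$ small compared with $c_1$. Apply Rouché's theorem first in $s$ and then in $u$. For $\|y-G\|<\rho$ it gives unique simple roots $s(y),u(y)$ in the discs, and
$$|s(y)-s_0|+|u(y)-u_0|\le C\|y-G\|.$$
The roots are holomorphic in $y$ and real at real points. At members of $\mathcal G$ they equal $\sigma_N$ and $\mu_N$.

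Evaluate $a_1=-s\,\partial_u\Psi_2$, $a_2=-s\,\partial_s\Psi_2$ and $a_3=s\,\partial_s\Psi_1$ at these roots. By Cauchy's estimates they differ from their values at $G$ by $O(c_2/c_1)$. Hence
$$g_y=\frac s{a_1}\Big[\psi_{u,s}+\frac{2a_2}{a_3}(\mathcal K_sy-1+b)\Big]$$
is bounded and holomorphic with values in $\mathcal H$. By (4), $y(g_y^2)$ is a bounded holomorphic extension of $v_N$. Implicit differentiation shows that $g_G$ represents the derivative of $u(y)$ at $G$. So $\mu_N$ and $v_N$ satisfy **A3**–**A5**, with $\rho=c_2\tau_N$ and a fixed $M$.

*Step 4: the estimate.* Compute the median and MAD of the first $\lceil\eta n\rceil$ observations. Standardize the other observations with them, apply Theorem 1 on $\mathcal G$, and transform back. If this MAD is zero, return the median.

The result is equivariant. Its law is within $Ce^{-cn\tau_N^2}$ in total variation of a normal law with mean $\mu_N(F)$ and variance $V/n$, where $c\le V\le(1+C\eta)v(F)$. By (10), moving the mean to $\mu(F)$ costs at most $C\sqrt n\,e_N$. When $N\le cn\tau_N$, the sum of the two errors satisfies (5).

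For the studentized statement, use the version of Lemma 3 with $v(G)$. The conditional variance $\hat V_n/n$ of the target normal law is then a statistic. Cauchy's estimate gives $|v_N(G)-v_N(F)|\le C/\sqrt{m_0}$ whenever $\|F-G\|\le R$, so it suffices to take $m_0$ large.

*Step 5: breakdown point and removal of randomization.* Project the estimate onto the interval $\text{median}\pm C\cdot\text{MAD}$ of the whole sample. This gives breakdown point $1/2$. For large $C$, the interval contains $[\mu(F)-1,\mu(F)+1]$ except with probability $Ce^{-cn}$, so (5) is preserved.

Next, permute the data at random before applying the estimate. Its conditional law $\nu$ given the data then depends only on the unordered sample. Given that sample, the lexicographic rank $I$ of the observed sequence among its $Q$ distinct rearrangements is uniform on $\{1,\dots,Q\}$.

Replace the estimate by the $(I-1/2)/Q$ quantile of $\nu$. This preserves equivariance and the breakdown point, and it changes the distribution function by at most $\mathrm E(1/Q)$. Except with probability $e^{-cn}$, the sample has at least $n/2$ distinct values, and then $Q\ge\lfloor n/2\rfloor!$. Hence $\mathrm E(1/Q)\le Ce^{-cn}$. □

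The lower bounds in Theorems 3 and 4 use a single segment of distributions.

**Lemma 4.** *Under **A1** and **A2**, there are distributions $F_{(t)}\in\mathcal F$, $|t|\le t_0\le1/2$, with the following properties.*

*(a) The function $\mu_t=\mu(F_{(t)})$ vanishes for $t\le0$, and for $t>0$*
$$c\,[1-\psi(r-ct)]\le\mu_t\le C\,[1-\psi(r-Ct)].$$

*(b) For any possibly randomized statistic $U$ of $n$ observations with $|U|\le1$, the expectation of $U$ under $F_{(t)}$ is a polynomial $P(t)$. It satisfies $|P(t)|\le\exp(n|\operatorname{Im}t|^2)$ for complex $|t|\le1/2$.*

**Proof of Lemma 4:** Consider
$$F^*=(1-\epsilon/2)F_0+(\epsilon/4)(\delta_{-x}+\delta_{2x}).$$
Its scale is continuous in $x$ and lies in a fixed compact subset of $(0,\infty)$. We can therefore choose $x>0$ with $x=r\sigma(F^*)$.

Put $\bar\chi(z)=\mathrm E_{F^*}\chi((z-Y)/\sigma(F^*))$. The even part of $\bar\chi$ is not constant, because $\bar\chi(0)<1=\bar\chi(\pm\infty)$. Let $h$ be this even part minus its $F_0$-mean, redefined as 0 at the two atoms. Then $|h|\le1$, $\int h\,dF^*=0$ and $\int\bar\chi h\,dF^*>0$.

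For small $|t|$, the distribution $dF_{(t)}=(1+th)\,dF^*$ belongs to $\mathcal F$. By implicit differentiation, $\sigma_t=\sigma(F_{(t)})$ has a positive derivative at 0. The continuous part of $F_{(t)}$ is symmetric, so for small $|t|$
$$\mathrm E_{F_{(t)}}\psi(X/\sigma_t)=(\epsilon/4)\,[1-\psi(r\sigma_0/\sigma_t)].$$
Part (a) follows from the derivative bounds in Lemma 1.

For (b), note that $P(t)=\mathrm E_{F^*}[U\prod_i(1+th(X_i))]$ and that $|1+th|\le1+h\operatorname{Re}t+(\operatorname{Im}t)^2$ for $|t|\le1/2$. □

Below, $[x]$ denotes $\max(-1,\min(1,x))$. If two laws are at Kolmogorov distance $\delta$, their expectations of $[\,\cdot\,]$ differ by at most $2\delta$.

**Proof of Theorem 3:** By **A2**, the functions $\psi^\circ$ and $\chi^\circ$ have smoothness $\beta$. Jackson's theorem (DeVore and Lorentz, 1993) gives $e_N=O(N^{-\beta})$. The upper bound follows from Theorem 2 with $\tau_N=\beta\log(eN)/N$ and $N=\lfloor c\sqrt{n\log n}\rfloor$, for small $c$.

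For the lower bound, put $N=\sqrt{n\log n}$. Suppose that along a subsequence there are estimates $T_n$ whose error in (3) is less than $\delta_n=o(\sqrt n\,N^{-\beta})$. Taylor's theorem at $r$ and the hypothesis give $1-\psi(r-u)\asymp u^\beta$. Hence $\mu_t\asymp t^\beta$ for small $t>0$.

Let $P_n(t)$ be the expectation of $[\sqrt n\,T_n]$ under $F_{(t)}$. For real $t$ it is within $2\delta_n$ of the expectation of $[\sqrt n\mu_t+\sqrt V Z]$, where $Z$ is standard normal and $V\le C$. The latter expectation lies between 0 and $\sqrt n\mu_t$, and it is at least $c\sqrt n\mu_t$ when $\sqrt n\mu_t\le1/2$. Consequently, the polynomials
$$B_n(z)=N^\beta n^{-1/2}P_n(z/N)$$
satisfy
$$B_n(z)\to0\ \text{ for real }z\le0,\qquad \liminf B_n(1)>0. \tag{11}$$

Put $L=\log n$. On $[-L,L]$ we have $|B_n(z)|\le C(1+|z|)^\beta$. On the disc $|z|\le L$, Lemma 4(b) gives $|B_n(z)|\le N^\beta n^{1/2}\le e^{CL}$. Apply (7) to $B_n(z)/(z+i)^\beta$ on the upper half-disc and to $B_n(z)/(z-i)^\beta$ on the lower one. This yields
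$$|B_n(z)|\le C(1+|z|)^\beta e^{C|z|},\qquad |z|\le L.$$

By Montel's theorem, a further subsequence converges to an entire function. By (11) the limit vanishes on the negative axis but not at 1, which is impossible. □

**Proof of Theorem 4:** *Necessity.* Suppose that $\Delta_n(\eta)=O(e^{-n\gamma_n^2})$ and $\sum\gamma_n/n=\infty$. Decrease $t_0$ so that $|\mu_t|\le1/2$. Take estimates $T_n$ attaining this order, and let $P_n(t)$ be the expectation of $[T_n]$ under $F_{(t)}$. On $[-t_0,t_0]$,
$$|P_n(t)-\mu_t|\le Ce^{-n\gamma_n^2}+Ce^{-cn}.$$
Hence $\mu_t=P_1(t)+\sum R_n(t)$, where $n$ runs over $2,4,8,\dots$ and $R_n=P_n-P_{n/2}$. Since $\gamma_n$ is nonincreasing, $|R_n|\le Ce^{-c_1n\gamma_n^2}$ on $[-t_0,t_0]$.

Fix $|t|\le t_0/2$ and a small $\delta>0$. On the disc of radius $\delta\gamma_n$ about $t$, Lemma 4(b) gives $|R_n|\le2e^{\delta^2n\gamma_n^2}$. By (7), on the concentric disc of radius $\delta\gamma_n/4$,
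$$|R_n|\le Ce^{-(c_1-\delta^2)n\gamma_n^2/2}\le Ce^{-c\sqrt n}.$$
Cauchy's estimate gives $|R_n^{(j)}(t)|\le C^{j+1}j!\,\gamma_n^{-j}e^{-c\sqrt n}$.

For $n\le j^4$ use $\gamma_n\ge\gamma_{j^4}$. For $n>j^4$ use $\gamma_n^{-j}\le C^j\exp(n^{1/4}\log n)$. Summing over $n$ shows that $\mu_t$ is infinitely differentiable on $[-t_0/2,t_0/2]$, with
$$|\partial_t^j\mu_t|\le A_j^{\,j},\qquad A_j=Cj/\gamma_{j^4},\qquad j\ge1.$$

The sequence $A_j$ is increasing, and $\sum1/A_j=\infty$ by Cauchy condensation. The Denjoy–Carleman theorem (Hörmander, 1990, Theorem 1.3.8) states that a function on an interval with such derivative bounds is zero if all its derivatives vanish at one point. But $\mu_t=0$ for $t\le0$ and $\mu_t>0$ for $t>0$, a contradiction.

*Sufficiency.* Suppose that $\sum\gamma_n/n<\infty$. Choose $\delta_k>0$ with $\sum_N\min(\gamma_N,\delta_k)/N\le2^{-k}$, and put $\tau_N=\sum_k\min(\gamma_N,\delta_k)$. Then $\tau_N$ is nonincreasing, $\sum\tau_N/N<\infty$ and $\tau_N/\gamma_N\to\infty$.

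Following Ingham (1934), let $\kappa$ be the density of $\sum_{j\ge j_0}(e\tau_j/j)U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. It is even and unimodal, and its support shrinks to 0 as $j_0\to\infty$.

Let $N$ be large and $N'\ge N$. In the characteristic function $\hat\kappa(2N')$, each factor with $j_0\le j\le2N\tau_N$ has modulus at most $N/(eN')$. Thus
$$|\hat\kappa(2N')|\le Ce^{-2N\tau_N}(N/N')^2. \tag{12}$$

Starting from any pair satisfying **A1** and **A2**, replace $\psi^\circ$ by $\psi^\circ*\kappa$. Replace $1-\chi^\circ$ by $(1-\chi^\circ)*\kappa$, normalized to equal 1 at 0. Convolution with $\kappa$ preserves monotonicity and even unimodality. So for large $j_0$ the new pair satisfies **A1** and **A2** and is as close to the old one as desired.

Truncating the Fourier series and using (12) gives $e_N\le CNe^{-2N\tau_N}\le Ce^{-N\tau_N}$. Apply Theorem 2 with $N=\lfloor cn\gamma_n\rfloor$. For large $n$ we have $N\le n$, so $\tau_N\ge\tau_n\ge\gamma_n$ and $N\le cn\tau_N$. Moreover $N\tau_N/(n\gamma_n^2)\to\infty$ and $n\gamma_n^2\ge\sqrt n$. The right side of (5) is therefore $O(e^{-n\gamma_n^2})$. □

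**Proof of Theorem 5:** For real-analytic periodic functions, $e_N=O(e^{-\tau N})$ for some $\tau>0$. Theorem 2 with $\tau_N=\tau$ and $N=\lfloor cn\tau\rfloor$ gives the upper bound.

For the lower bound, consider $F_0$ and the distribution $(1+\epsilon\operatorname{sgn}x)\,dF_0(x)$. Both belong to $\mathcal F$, they have different values of $\mu$, and each is at most twice the other. Suppose that $T_n$ has error less than $\delta$ in (3). Label the two distributions $F,F'$ so that their variances in (3) satisfy $V\le V'\le C$. We treat the case $\mu(F')>\mu(F)$; the other case uses left tails.

Write $\bar\Phi=1-\Phi$ and let $B>0$. The event $\{T_n>\mu(F')+B\sqrt{V'}\}$ has probability at least $\bar\Phi(B\sqrt n)-\delta$ under $F'$. Under $F$ its probability is at most
$$\bar\Phi((B+c)\sqrt n)+\delta\le e^{-cBn}\bar\Phi(B\sqrt n)+\delta.$$
The first probability is at most $2^n$ times the second. Choosing $B$ with $e^{cB}=4$ gives $(1+2^n)\delta\ge\bar\Phi(B\sqrt n)/2$, and so $\delta\ge e^{-Cn}$. □
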